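# Sharp Reconstruction Conditions for Regularized Modified Basis Pursuit: An Active Constraint Is Worth Half a Known Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much active constraints help regularized modified basis pursuit (reg-mod-BP), which recovers a sparse vector using a support estimate of size $k$ and interval bounds on the entries there. The recovery theorem of Lu and Vaswani requires a sum of two constants to be less than one, and it turns out to apply only when the interval bounds are not needed. We replace the sum by the product. We also give related conditions, one of them sharp, that certify recovery in cases where the program without the bounds fails. We then count, for every matrix, the sign patterns of the $k_a$ active constraints that give exact recovery. For matrices in general position, random signs are exactly as useful as revealing each active entry with probability $1/2$. For arbitrary matrices and most sign patterns, $k$ can be replaced by $k-k_a/2+O(\sqrt{k_a})$ throughout the restricted isometry conditions, and the factor $1/2$ is optimal.

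## I. Introduction

This paper strengthens the exact recovery theorem of Lu and Vaswani [1] for reg-mod-BP. That program is given a support estimate $T$ and an estimate of the signal values on $T$. It minimizes the $\ell_1$ norm outside $T$, subject to the measurements and to an interval constraint on each entry in $T$. Only the constraints that are active at the true signal affect exact recovery. We quantify their effect in two settings.

- For a given sign pattern of the active constraints, Theorem 1 gives conditions weaker than those of [1]. Unlike the conditions of [1], they cover cases where the constraints are needed for recovery.
- Over all sign patterns, Theorem 2 gives an exact count of the successes, for every matrix. Corollary 1 deduces recovery conditions in which each active index counts as one half. These can hold with fewer than $|T|$ measurements.

Theorem 3 gives matching counterexamples in both settings.

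Basis pursuit (BP) minimizes $\|\beta\|_1$ subject to $y=A\beta$. Its analysis by restricted isometry and orthogonality constants began with Candès and Tao [2]. For $s$-sparse signals, Cai and Zhang proved the sharp conditions $\delta_s+\theta_{s,s}<1$ [3] and $\delta_{ts}<\sqrt{(t-1)/t}$, $t\ge4/3$ [4]. Modified compressive sensing (mod-CS), due to Vaswani and Lu [5], uses a support estimate and solves
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{subject to}\quad y=A\beta. \tag{1}$$
Further conditions for (1) and its weighted variants appear in [6]–[8]. Bandeira, Scheinberg and Vicente [9] analyze (1) as BP for a projected matrix, which makes the results of [3], [4] available for it. These guarantees for (1) also apply to reg-mod-BP, but they ignore its interval constraints. To our knowledge, the only restricted isometry result for reg-mod-BP that uses those constraints is [1].

A factor $1/2$ for one-sided constraints is known in two special settings. For feasibility problems with no $\ell_1$ objective, it comes from Wendel's formula [10]; see Donoho and Tanner [11]. For Gaussian matrices, it follows from conic integral geometry [12]; see also [13] for exact Gaussian formulas with box constraints. Theorem 2 includes the $\ell_1$ objective and needs no randomness in the matrix. Its proof adapts the classical deletion–restriction and broken-circuit counts for hyperplane arrangements [14], and was suggested by Lawrence's study of the orthants met by a convex set [15].

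Sec. II recalls reg-mod-BP and the theorem of [1]. Sec. III contains our results, the key lemmas and the main proofs. Sec. IV works out two examples, and Sec. V concludes.

### A. Notation and Problem Definition

A prime denotes transpose, $\|\cdot\|$ is the spectral norm, and $\mathbf 1$ is a vector of ones. We write $b_S$ for a subvector and $A_S$ for a column submatrix.

We observe $y=Ax$, where $A$ is $n\times m$ and $x$ has support $N$. We are given a set $T$, a number $\rho>0$, and a vector $\hat\mu_T$ with $\|x_T-\hat\mu_T\|_\infty\le\rho$. Put
$$\Delta:=N\setminus T,\quad R:=(T\cup\Delta)^c,\quad k:=|T|,\quad u:=|\Delta|,\quad g:=\operatorname{sgn}(x_\Delta).$$
We assume $u\ge1$.

The restricted isometry constant (RIC) $\delta_s$ is the maximum of $\|A_S'A_S-I\|$ over $|S|\le s$. The restricted orthogonality constant (ROC) $\theta_{s,p}$ is the maximum of $\|A_S'A_{S'}\|$ over disjoint sets with $|S|\le s$ and $|S'|\le p$. Constants with a zero index are zero. Following [1], [5], let
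$$a_j(s,p):=\frac{\theta_{p,s}+\theta_{p,j}\theta_{s,j}/(1-\delta_j)}{1-\delta_s-\theta_{s,j}^2/(1-\delta_j)}.$$
A hypothesis involving $a_j(s,p)$ always includes the requirements that $\delta_j<1$ and that the denominator is positive. In this range, $a_j(s,p)$ is nondecreasing in $j$, $s$ and $p$.

For $U\subseteq T$, let $M(U)$ be the orthogonal projector onto the orthogonal complement of the range of $A_U$. If $S\subseteq T^c$ and $A_{U\cup S}$ has full column rank, define
$$w(U,S,c):=M(U)A_S\big(A_S'M(U)A_S\big)^{-1}c.$$
This is the least-norm solution of $A_U'w=0$, $A_S'w=c$.

We also use a scale-free version of the partial RIC of [9]:
$$d_U(s):=\max_{S\subseteq T^c,\ 1\le|S|\le s}\ \frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}},$$
where the eigenvalues are those of $A_S'M(U)A_S$. We set $d_U(s)=1$ if some such $A_{U\cup S}$ lacks full column rank. Since $\|M(U)A_Sc\|_2=\min_b\|A_Ub+A_Sc\|_2$, these eigenvalues are within $\delta_{|U|+s}$ of $1$. Hence
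$$d_U(s)\le\delta_{|U|+s}. \tag{2}$$

## II. Regularized Modified Basis Pursuit

Reg-mod-BP is the program
$$\min_\beta\|\beta_{T^c}\|_1\quad\text{subject to}\quad y=A\beta,\quad \|\beta_T-\hat\mu_T\|_\infty\le\rho. \tag{3}$$
We say that a program *recovers* $x$ if $x$ is its unique minimizer. The active set, the inactive set and the sign pattern are
$$T_a:=\{i\in T:|x_i-\hat\mu_i|=\rho\},\qquad T_{\rm in}:=T\setminus T_a,\qquad \sigma_i:=(x_i-\hat\mu_i)/\rho\quad(i\in T_a).$$
Let $k_a:=|T_a|$.

Call a set $T_b$ with $T_{\rm in}\subseteq T_b\subseteq T$ *admissible* if $A_{T_b\cup\Delta}$ has full column rank and
$$\sigma_i\,A_i'\,w(T_b,\Delta,g)\ge0\qquad\text{for all } i\in T\setminus T_b. \tag{4}$$
Write $k_b:=|T_b|$. The set $T$ itself is admissible whenever $A_{T\cup\Delta}$ has full column rank.

The "bad set" of [1] is a smallest set for which the inequalities (4) are strict. For that set, Theorem 1 of [1] states that (3) recovers $x$ if
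$$\delta_{k+u}<1,\qquad \delta_{2u}+\delta_k+\theta_{k,2u}^2<1,\qquad a_k(2u,u)+a_{k_b}(u,u)<1. \tag{5}$$

We will compare (3) with versions of mod-CS in which some entries are revealed. For $B\subseteq T_a$, let *mod-CS($B$)* be (1) with the added constraints $\beta_i=x_i$ for $i\in T_a\setminus B$. This is ordinary mod-CS for the matrix with those columns deleted, with support estimate $T_{\rm in}\cup B$. It is used only in the analysis.

## III. Exact Reconstruction Conditions

We state and discuss the results in Sec. III-A, list the key lemmas in Sec. III-B, and apply them in Secs. III-C and III-D.

### A. Exact Reconstruction Results

**Theorem 1 (A given sign pattern).** *Let $T_b$ be any admissible set. Reg-mod-BP recovers $x$ if at least one of the following holds.*

1. *For some integer $p\ge1$,*
$$d_T(u+p)^2+\frac up\,d_{T_b}(u+p)^2<1.$$
*By (2), it suffices that $\delta_{k+u+p}^2+\frac up\delta_{k_b+u+p}^2<1$.*
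2. $a_k(2u,u)\,a_{k_b}(u,u)<1$.
3. $\big(1+a_k(u,u)^2\big)\,a_{k_b}(u,u)<2$.

**Remark 1 (Comparison with earlier conditions).** Condition 2 replaces the sum in (5) by a product, so Theorem 1 contains the theorem of [1].

When $T_b=T$, our proof does not use the interval constraints. It then shows that mod-CS recovers $x$ if
$$a_k(u,u)<1\qquad\text{or}\qquad\delta_{k+u+p}<\sqrt{p/(u+p)}\ \text{ for some }p\ge1. \tag{6}$$
This special case is not new: it is what [3], [4] give after the projection of [9]. However, (5) implies $a_k(u,u)<1$. So whenever the theorem of [1] applies, mod-CS already succeeds. In Example 1 below, conditions 1 and 3 hold and mod-CS fails. Thus Theorem 1 does not follow from any guarantee for mod-CS.

Now fix $A$, $x$, $T$ and $T_a$, and let $\sigma$ vary, with $\hat\mu_i=x_i-\rho\sigma_i$ on $T_a$. Define
$$\mathcal S:=\{\sigma\in\{\pm1\}^{T_a}:\text{reg-mod-BP recovers }x\},\qquad \mathcal B:=\{B\subseteq T_a:\text{mod-CS}(B)\text{ recovers }x\}.$$
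Let $\tilde A$ be $A$ with one extra row, equal to $g'$ on $\Delta$ and zero elsewhere. Call $D\subseteq T_a$ *independent* if $\tilde A_{T_{\rm in}\cup\Delta\cup D}$ has full column rank. Say that $A$ is in *general position* if every $D\subseteq T_a$ with $|T_{\rm in}|+u+|D|\le n+1$ is independent. Finally, write
$$B[j]:=\{i\in B:i<j\}\cup\{j\}.$$

**Theorem 2 (Exact count of successful sign patterns).**

1. *For every matrix $A$,*
$$|\mathcal S|=\#\{B\in\mathcal B:\ B[j]\text{ is independent for every }j\in T_a\}\le|\mathcal B|.$$
2. *If $A$ is in general position, then $|\mathcal S|=|\mathcal B|$. This covers Lebesgue-almost every $A$, and every $A$ for which $A_{T\cup\Delta}$ has full column rank.*
3. *Let $A$ be arbitrary and $1\le r\le k_a$. If $\mathcal B$ contains all $r$-element subsets of $T_a$, then*
$$|\mathcal S|\ge2\sum_{i=0}^{r-1}\binom{k_a-1}{i}.$$
*Equality is attained for every $r$ and $k_a$.*

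**Corollary 1 (Active indices count one half).** *Let $k_a\ge1$ and $0<\eta<1$, and put*
$$k_*:=k-k_a+\min\Big\{k_a,\ \Big\lceil \tfrac{k_a}2+\sqrt{\tfrac{k_a}2\ln\tfrac1\eta}\,\Big\rceil\Big\}.$$
*Suppose that*
$$a_{k_*}(u,u)<1\qquad\text{or}\qquad\delta_{k_*+u+p}<\sqrt{p/(u+p)}\ \text{ for some }p\ge1.$$
*Then, for uniformly random $\sigma$, reg-mod-BP recovers $x$ with probability at least $1-\eta$.*

In (5), the active constraints lower the order of just one term, and only through the signal-dependent test (4). In Corollary 1 they lower every occurrence of $k$, and there is no test. Part 3 of Theorem 2 transfers any other uniform guarantee for mod-CS in the same way.

**Remark 2 (Applicability).** Suppose that the errors $x_i-\hat\mu_i$, $i\in T$, are independent, and that the $i$th takes each of the values $\rho$ and $-\rho$ with probability $q_i$. The first quantized experiment of [1] has this form. Condition on $T_a$ and apply part 2 of Theorem 2. For a matrix in general position, reg-mod-BP then has *exactly* the success probability of mod-CS when each $x_i$, $i\in T$, is revealed independently with probability $q_i$.

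**Theorem 3 (Optimality).**

1. *Let $t\ge1/2$ be rational, and let $0<\epsilon\le d<1$ satisfy $d^2+\epsilon^2/t>1$. There is an instance with $p=tu$ in which $T_b=\emptyset$ satisfies (4) strictly,*
$$d_T(u+p)\le d,\qquad d_{T_b}(u+p)\le\delta_{k_b+u+p}\le\epsilon,$$
*and $x$ is not a minimizer of (3).*
2. *Let $0<c<1/2$ and $u\ge1$. There is a $p$ such that, for all large $k$, some instance with $k_a=k$ has $\delta_{\lceil ck\rceil+u+p}<\sqrt{p/(u+p)}$, while its success probability under uniformly random $\sigma$ is exponentially small in $k$.*

Part 1 is proved in Appendix E, and part 2 in Example 2.

**Remark 3 (Scope of the optimality).** Part 1 shows that, for each ratio $p/u\ge1/2$, condition 1 describes the exact region of guaranteed recovery in the constants $d_T$ and $d_{T_b}$, up to its boundary. (If $d_{T_b}>d_T$, one takes $T_b=T$ instead.) It also shows that no fixed positive bound on $\delta_{k_b+2u}$ alone suffices for a given sign pattern. Part 2 shows that the coefficient $1/2$ in Corollary 1 cannot be lowered. We do not claim optimality for fixed $k$ and $u$, for conditions 2 and 3, or for condition 1 after $d_T$ is replaced by the ordinary RIC.

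### B. Proofs of Theorems 1 and 2: Key Lemmas

The proof in [1] corrects $w(T_b,\Delta,g)$ repeatedly until it becomes an exact dual certificate. We leave this vector uncorrected and pair it with a bound on null vectors, as in inexact certificate arguments [16]. Define the convex cones
$$C:=\{h:Ah=0,\ g'h_\Delta+\|h_R\|_1\le0\},$$
$$C^\sigma:=\{h\in C:\sigma_ih_i\le0\ \ \forall i\in T_a\},\qquad C_B:=\{h\in C:h_{T_a\setminus B}=0\}.$$
The first lemma is the standard descent cone criterion.

**Lemma 1.** *Reg-mod-BP recovers $x$ if and only if $C^\sigma=\{0\}$. Mod-CS($B$) recovers $x$ if and only if $C_B=\{0\}$.*

The first bound in the next lemma is from [1], [5]. The second is a form of the Kantorovich–Wielandt inequality.

**Lemma 2.** *Let $U\subseteq T$, and let $S,S'\subseteq T^c$ be disjoint, with $1\le|S|\le s$ and $|S'|\le p$. Then $\|A_{S'}'w(U,S,c)\|_2\le\alpha\|c\|_2$ for either of the choices*

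- $\alpha=a_{|U|}(s,p)$;
- $\alpha=d/\sqrt{1-d^2}$, *where* $d=d_U(s+p)<1$.

For $\lambda>0$, put
$$\Phi_\lambda(z):=\sum_j|z_j|\max(|z_j|,\lambda).$$
The following estimate is the variational bound for the $k$-support norm [17]. It takes the place of the sparse decomposition used in [4].

**Lemma 3.** *Let $p\ge1$ be an integer. If $\|z\|_1\le p\lambda$, and $\|v_{S'}\|_2\le V$ whenever $|S'|\le p$, then $(v'z)^2\le V^2\,\Phi_\lambda(z)$.*

The last lemma is the counting step. A *line* means a line through the origin.

**Lemma 4.** *Let $K\subseteq\mathbb R^m$ be a convex cone containing $0$, and let $J$ be a set of indices. For $\sigma\in\{\pm1\}^J$ and $B\subseteq J$, put*
$$K^\sigma:=\{h\in K:\sigma_ih_i\le0\ \ \forall i\in J\},\qquad K_B:=\{h\in K:h_{J\setminus B}=0\}.$$
*The number of $\sigma$ with $K^\sigma=\{0\}$ equals the number of $B$ such that $K_B=\{0\}$ and none of the cones $K_{B[j]}$, $j\in J$, contains a line.*

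The four lemmas are proved in Appendices A–D.

### C. Proof of Theorem 1

Under condition 1, put
$$\alpha:=\frac{d_T(u+p)}{\sqrt{1-d_T(u+p)^2}},\qquad \alpha_b:=\frac{d_{T_b}(u+p)}{\sqrt{1-d_{T_b}(u+p)^2}}.$$
Both are finite, because $d_T(u+p)<1$ and full column rank passes to subsets of columns. Under conditions 2 and 3, put $p:=u$ and $\alpha_b:=a_{k_b}(u,u)$. Take $\alpha:=a_k(2u,u)$ under condition 2, and $\alpha:=a_k(u,u)$ under condition 3.

By Lemma 1, it suffices to rule out a nonzero $h\in C^\sigma$. Suppose there is one, and let $L:=\|h_R\|_1$. Each condition implies that $A_{T\cup\Delta}$ has full column rank, so $L>0$. By the definition of $C$,
$$\|h_\Delta\|_1\ge-g'h_\Delta\ge L. \tag{7}$$

*A lower bound from the admissible set.* Let $v:=A'w(T_b,\Delta,g)$. Then $v'h=0$, $v_{T_b}=0$ and $v_\Delta=g$. For $i\in T\setminus T_b$, (4) and $\sigma_ih_i\le0$ give $v_ih_i\le0$. Therefore
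$$v_R'h_R\ge-g'h_\Delta\ge L.$$
By Lemma 2, any $p$ entries of $v_R$ have Euclidean norm at most $\alpha_b\sqrt u$. Lemma 3 gives
$$L^2\le\alpha_b^2\,u\,\Phi_\lambda(h_R)\qquad\text{for every }\lambda\ge L/p. \tag{8}$$

*An upper bound from the null space.* Let $S\subseteq T^c$ be nonempty and let $F:=T^c\setminus S$. Suppose that $\|h_F\|_\infty\le\lambda$ and $\|h_F\|_1\le p'\lambda$ for an integer $p'\ge1$. Suppose also that the bound of Lemma 2 holds with constant $\alpha$ for $U=T$, this $S$, and all $|S'|\le p'$.

With $w:=w(T,S,h_S)$ we have $0=w'Ah=\|h_S\|_2^2+(A_F'w)'h_F$. Lemma 3 gives $\|h_S\|_2^4\le\alpha^2\|h_S\|_2^2\,\lambda\|h_F\|_1$, and so
$$\|h_S\|_2^2\le\alpha^2\lambda\|h_F\|_1. \tag{9}$$

*Conditions 1 and 2.* As in [4], we separate the large entries of $h_R$. Take
$$\lambda:=L/p,\qquad E:=\{j\in R:|h_j|>\lambda\},\qquad S:=\Delta\cup E.$$
Then $p':=p-|E|\ge1$, and $\|h_F\|_1\le L-|E|\lambda=p'\lambda$. We have $|S|+p'=u+p$. When $p=u$, we also have $|S|\le2u$ and $p'\le u$. So (9) applies under either condition.

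By (7), $\|h_\Delta\|_2^2\ge L^2/u$. Hence
$$\Phi_\lambda(h_R)=\|h_S\|_2^2-\|h_\Delta\|_2^2+\lambda\|h_F\|_1\le\frac{(1+\alpha^2)L^2}{p}-\frac{L^2}u.$$
Combining this with (8),
$$1\le\alpha_b^2\Big(\frac up(1+\alpha^2)-1\Big). \tag{10}$$
When $p=u$, (10) says that $\alpha\alpha_b\ge1$, contrary to condition 2. In general, (10) is equivalent to
$$\frac1{1+\alpha^2}\le\frac up\cdot\frac{\alpha_b^2}{1+\alpha_b^2}.$$
Under condition 1 this reads $1-d_T(u+p)^2\le\frac up\,d_{T_b}(u+p)^2$, again a contradiction.

*Condition 3.* Let $S$ index $u$ largest entries of $h_{T^c}$ in magnitude, and take $\lambda:=\max(\|h_F\|_\infty,L/u)$. Since $\|h_S\|_1\ge\|h_\Delta\|_1$, we have $\|h_F\|_1\le L\le u\lambda$. So (9) applies with $p'=u$.

The set $E:=\{j\in R:|h_j|>\lambda\}$ is contained in $S$. The set $S\setminus E$ indexes the $u-|E|$ largest entries of $h$ on $T^c\setminus E$, and $T^c\setminus E$ contains $\Delta$. If $S\setminus E$ is nonempty, the mean of $|h_j|$ over it is therefore at least $L/u$, by (7). This mean is also at least $\|h_F\|_\infty$. Thus $\|h_{S\setminus E}\|_2^2\ge(u-|E|)\lambda^2$, and
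$$\begin{aligned}\Phi_\lambda(h_R)&=\lambda L+\sum_{j\in E}\big(h_j^2-\lambda|h_j|\big)\le\lambda L+\|h_S\|_2^2-u\lambda^2\\&\le(1+\alpha^2)\lambda L-u\lambda^2\le\frac{(1+\alpha^2)^2L^2}{4u}.\end{aligned}$$
Now (8) gives $(1+\alpha^2)\alpha_b\ge2$, contrary to condition 3.

If $T_b=T$, the inequalities $\sigma_ih_i\le0$ were never used. In that case we have shown $C=\{0\}$, which is the claim about mod-CS in Remark 1. ∎

### D. Proofs of Theorem 2 and Corollary 1

*Part 1.* Both $h$ and $-h$ lie in $C_D$ exactly when
$$Ah=0,\qquad h_R=0,\qquad g'h_\Delta=0,\qquad h_{T_a\setminus D}=0.$$
So $C_D$ contains no line if and only if $D$ is independent. Apply Lemma 4 with $K=C$ and $J=T_a$, and then Lemma 1.

*Part 2.* Let $B\in\mathcal B$. If a nonzero null vector $h$ of $A$ were supported on $T_{\rm in}\cup\Delta\cup B$, then $h$ or $-h$ would lie in $C_B$. Hence
$$|T_{\rm in}|+u+|B|\le n. \tag{11}$$
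Since $|B[j]|\le|B|+1$, general position makes every $B[j]$ independent. Part 1 then gives $|\mathcal S|=|\mathcal B|$.

If $A_{T\cup\Delta}$ has full column rank, every $D$ is independent. For the almost-everywhere claim, fix a set of at most $n+1$ columns that includes $\Delta$. The extra row of $\tilde A$ is nonzero on these columns, so some choice of the other $n$ rows gives full column rank. One of the maximal minors is therefore a nonzero polynomial in the entries of $A$, and it vanishes only on a null set.

*Part 3.* The family $\mathcal B$ is closed under taking subsets. Every $D\in\mathcal B$ is independent, because $C_D=\{0\}$ contains no line.

Let $j_*:=\max T_a$. If $|B\setminus\{j_*\}|\le r-1$, then $B$ and all the sets $B[j]$ have at most $r$ elements, so $B$ is counted in part 1. There are $2\sum_{i<r}\binom{k_a-1}i$ such sets $B$.

For equality, let $A$ be block diagonal, with an $r\times k_a$ Vandermonde block with distinct nodes on $T_a$, and an identity block elsewhere. The independent sets are then those of size at most $r$. Independence of $B[j_*]$ forces $|B\setminus\{j_*\}|\le r-1$. ∎

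*Proof of Corollary 1.* Let $r:=k_*-|T_{\rm in}|$. For $|B|=r$, mod-CS($B$) is mod-CS for a column submatrix of $A$, with a support estimate of size $k_*$. Deleting columns does not increase any RIC or ROC, so (6) gives $B\in\mathcal B$.

By part 3 of Theorem 2, the failure probability is at most $\Pr\{\mathrm{Bin}(k_a-1,\tfrac12)\ge r\}$. This is zero if $r=k_a$. Otherwise, by Hoeffding's inequality, it is at most
$$\Pr\{\mathrm{Bin}(k_a,\tfrac12)\ge r\}\le e^{-2(r-k_a/2)^2/k_a}\le\eta.\qquad∎$$

## IV. Examples

In both examples, every interval constraint is active.

**Example 1 (Theorem 1 applies and mod-CS fails).** Let $k=18u$ and $|R|=2u$. List the coordinates in the order $T,\Delta,R$, and put
$$\xi:=\big(\mathbf 1_{18u},\,-\mathbf 1_u,\,\tfrac13\mathbf 1_{2u}\big),\qquad \|\xi\|_2^2=173u/9.$$
Let the rows of $A$ be an orthonormal basis of $\xi^\perp$, so that $A'A=I-\xi\xi'/\|\xi\|_2^2$. Take $g=\mathbf 1$ and $\sigma=\mathbf 1$.

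Since $A\xi=0$ and $g'\xi_\Delta+\|\xi_R\|_1=-u/3$, the vector $x$ is not a minimizer of mod-CS. In particular, (5) and (6) fail.

On the other hand, $A_i'w(\emptyset,\Delta,g)=9/164>0$ for all $i\in T$, so $T_b=\emptyset$ is admissible. For this matrix,
$$\|A_S'A_S-I\|=\frac{\|\xi_S\|_2^2}{\|\xi\|_2^2},\qquad \|A_S'A_{S'}\|=\frac{\|\xi_S\|_2\|\xi_{S'}\|_2}{\|\xi\|_2^2}\quad(S\cap S'=\emptyset).$$
These formulas give
$$\delta_{k+2u}=\tfrac{172}{173},\qquad\delta_{2u}=\tfrac{18}{173},\qquad a_k(u,u)=\tfrac92,\qquad a_0(u,u)=\tfrac9{164}.$$
Since $172^2+18^2<173^2$, condition 1 holds with $p=u$, even in its ordinary RIC form. Condition 3 also holds, since its left side is $765/656$.

**Example 2 (The threshold one half).** Fix $u\ge1$ and $0<c<c_1<c_2<1$. Let $m=2k$, $n=\lfloor c_2k\rfloor$ and $s=\lceil c_1k\rceil$. Let $A=\Gamma/(3\sqrt k)$, where $\Gamma$ has independent standard normal entries.

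The standard bound $\Pr\{\|\Gamma\|>\sqrt n+\sqrt m+z\}\le e^{-z^2/2}$ shows that $\|A\|\le1$ with probability tending to one. For a fixed unit vector $v$, multiplying the maximum of the Gaussian density by the volume of a ball gives
$$\Pr\{\|Av\|_2\le2\tau\}\le(C_0\tau)^n,$$
where $C_0$ depends only on $c_2$. For $0<\tau<1$, the $s$-sparse unit vectors have a $\tau$-net of at most $2^m(3/\tau)^s$ unit vectors. Since $c_2>c_1$, we can fix $\tau$ so small that $2^m(3/\tau)^s(C_0\tau)^n\to0$.

So for large $k$, some realization satisfies $\tau\le\|Av\|_2\le1$ for all $s$-sparse unit vectors $v$. It has $\delta_s\le1-\tau^2$. Fix $p$ with $\sqrt{p/(u+p)}>1-\tau^2$. Then, for large $k$,
$$\delta_{\lceil ck\rceil+u+p}<\sqrt{p/(u+p)}.$$

If $c>1/2$, Corollary 1 shows that reg-mod-BP succeeds with probability at least $1-e^{-2(c-1/2)^2k}$. Yet $n<k$, so mod-CS fails and even the first inequality in (5) is impossible.

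If $c<1/2$, choose $c_2<1/2$. By (11), every $B\in\mathcal B$ has at most $n$ elements. Part 1 of Theorem 2 then bounds the success probability by
$$\Pr\{\mathrm{Bin}(k,\tfrac12)\le n\}\le e^{-2(1/2-c_2)^2k}.$$
This proves part 2 of Theorem 3.

## V. Conclusions

For a given sign pattern, the two constants in the recovery condition of [1] can be multiplied rather than added. The same argument gives a condition that is sharp in the projected isometry constants, and it certifies recovery beyond the reach of mod-CS. For random signs and any matrix in general position, an active constraint is equivalent to knowing the entry with probability one half. For every matrix, the order required in the isometry conditions drops by $k_a/2-O(\sqrt{k_a})$, and the coefficient $1/2$ is optimal.

## Appendix

### A. Proof of Lemma 1

Fix $h$. For all small $\tau>0$,
$$\|(x+\tau h)_{T^c}\|_1-\|x_{T^c}\|_1=\tau\,(g'h_\Delta+\|h_R\|_1).$$
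For such $\tau$, the point $x+\tau h$ is feasible for (3) exactly when $Ah=0$ and $\sigma_ih_i\le0$ on $T_a$. It is feasible for mod-CS($B$) exactly when $Ah=0$ and $h_{T_a\setminus B}=0$. By convexity, $x$ fails to be the unique minimizer exactly when some $h\ne0$ makes $x+\tau h$ feasible, at no greater cost, for all small $\tau>0$. ∎

### B. Proof of Lemma 2

Let $j:=|U|$ and $w:=w(U,S,c)$. Expanding $M(U)=I-A_U(A_U'A_U)^{-1}A_U'$ gives
$$\|A_{S'}'M(U)A_S\|\le\theta_{p,s}+\frac{\theta_{p,j}\theta_{s,j}}{1-\delta_j},\qquad \lambda_{\min}\big(A_S'M(U)A_S\big)\ge1-\delta_s-\frac{\theta_{s,j}^2}{1-\delta_j}.$$
The first bound follows.

For the second, let $G:=A_{S\cup S'}'M(U)A_{S\cup S'}$ and $v:=A_{S\cup S'}'w$. Then $v_S=c$, and $G^{-1}v$ vanishes on $S'$. The matrices $G$ and $G^{-1}$ have the same condition number, so $\|\kappa G^{-1}-I\|\le d$ for some $\kappa>0$. Therefore
$$\|v_{S'}\|_2^2\le\|(\kappa G^{-1}-I)v\|_2^2\le d^2\big(\|c\|_2^2+\|v_{S'}\|_2^2\big),$$
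which rearranges to the claim. ∎

### C. Proof of Lemma 3

Let $\pi_j:=\min(1,|z_j|/\lambda)$. These weights lie in $[0,1]$ and have sum at most $p$. So $\sum_j\pi_jv_j^2$ is at most the sum of the $p$ largest values $v_j^2$, which is at most $V^2$. By Cauchy–Schwarz,
$$(v'z)^2\le\Big(\sum_j\pi_jv_j^2\Big)\Big(\sum_{z_j\ne0}z_j^2/\pi_j\Big)\le V^2\,\Phi_\lambda(z).\qquad∎$$

### D. Proof of Lemma 4

Let $\nu(K,J)$ be the number of $\sigma$ with $K^\sigma=\{0\}$. We use induction on $|J|$. If $J=\emptyset$, both counts are $1$ when $K=\{0\}$, and $0$ otherwise. For nonempty $J$, let $i:=\min J$ and $J':=J\setminus\{i\}$. Note that $B[i]=\{i\}$ for every $B$.

Suppose first that $K_{\{i\}}$ contains a line $\mathbb Rh$. Then no $B$ is counted. Also, every $K^\sigma$ contains $h$ or $-h$, so $\nu(K,J)=0$.

Now suppose that $K_{\{i\}}$ contains no line. Fix the signs on $J'$, and let $P$ be the part of $K$ that satisfies those sign constraints. A line in $P$ would vanish on $J'$, so $P$ contains no line. We claim that the number of signs $\sigma_i$ with $P\cap\{\sigma_ih_i\le0\}=\{0\}$ is
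$$\mathbb 1\big[P=\{0\}\big]+\mathbb 1\big[P\cap\{h_i=0\}=\{0\}\big].$$

- If $P=\{0\}$, both signs qualify.
- If $P\cap\{h_i=0\}\ne\{0\}$, neither sign qualifies.
- Otherwise $P\neq\{0\}$, and every nonzero $h\in P$ has $h_i\ne0$. If both signs of $h_i$ occurred, a positive combination of two such vectors would have $i$th entry zero. It would then be the zero vector, and $P$ would contain a line. So exactly one sign qualifies.

Summing the claim over the signs on $J'$ gives
$$\nu(K,J)=\nu(K,J')+\nu\big(K\cap\{h_i=0\},J'\big).$$
By induction, the first term counts the sets $B$ in the lemma that contain $i$. The second counts those that do not. ∎

### E. Proof of Theorem 3, Part 1

The construction combines two rank-one perturbations of the identity, of the kind used in [4]. The inequality $d^2+\epsilon^2/t>1$ survives a small decrease of $d$ and $\epsilon$. It therefore suffices to treat rational $d$, and to bound $\delta_{u+p}$ by a quantity arbitrarily close to $\epsilon$.

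*Parameters.* All square roots below are positive. Put
$$\alpha^2:=\frac{d^2}{1-d^2},\qquad\alpha_b^2:=\frac{\epsilon^2}{1-\epsilon^2},\qquad\omega^2:=\frac{\epsilon(1-\epsilon)}{1+\epsilon}.$$
The hypotheses give $\alpha^2>t$ and $\alpha_b^2\big((1+\alpha^2)/t-1\big)>1$. Hence we can fix $b\in(0,1)$ so close to $1$ that
$$\zeta^2:=b^2\alpha^2/t-1>0\qquad\text{and}\qquad\alpha_b\psi>1,\quad\text{where }\psi^2:=\zeta^2+b^2/t.$$
Choose $u$ large, so that $p:=tu$ and $q:=p(1+d)/d$ are integers and $\zeta\sqrt u+bu<u$. Note that $q\ge2p\ge u$. In dimension $\ell:=u+1+q$, define
$$z:=\Big(-\mathbf 1_u,\ \zeta\sqrt u,\ \frac{bu}q\mathbf 1_q\Big),\qquad f:=\Big(-\sqrt{\tfrac\epsilon u}\,\mathbf 1_u,\ \frac{\omega\zeta}\psi,\ \frac{\omega b}{\psi t\sqrt u}\mathbf 1_q\Big),$$
$$H:=I-zz'/\|z\|_2^2,\qquad G:=I-ff'.$$

*Principal submatrices of $H$.* Let $|S|\le u+p$. Outside $S$, at least $q-p$ entries of $z$ have magnitude at least $bu/q$. Also $\|z\|_2^2=(b^2u/t)(\alpha^2+p/q)$. So the eigenvalues of $H_{SS}$ are at most $1$ and at least
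$$\frac{\|z_{S^c}\|_2^2}{\|z\|_2^2}\ge\frac{(p/q)(1-p/q)}{\alpha^2+p/q}=\frac{1-d}{1+d}. \tag{12}$$

*Principal submatrices of $G$.* The first block of $f$ has squared norm $\epsilon$. The middle entry, together with any $p$ entries of the last block, has squared norm $\omega^2$. Since $t\ge1/2$ and $1/\psi<\alpha_b$, the square of an entry in the last block is at most
$$\frac{4\omega^2\alpha_b^2}u=\frac{4\epsilon^3}{(1+\epsilon)^2u}\le\frac\epsilon u.$$
Thus $\|f_S\|_2^2\le\epsilon+\omega^2=2\epsilon/(1+\epsilon)$ whenever $|S|\le u+p$. For such $S$,
$$\text{the eigenvalues of }(1+\epsilon)G_{SS}\text{ lie in }[1-\epsilon,1+\epsilon]. \tag{13}$$
Moreover, $\|f\|_2^2<\epsilon+\omega^2q/p\le1$, where the last step uses $\epsilon\le d$. So $G$ is positive definite.

Let $c:=\big(\mathbf 1_u/(1-\epsilon),0,0\big)$. Then $Gc=c+f\sqrt{\epsilon u}/(1-\epsilon)$. Its first block is $\mathbf 1_u$, and
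$$z'Gc=-u+\frac{\sqrt{\epsilon u}}{1-\epsilon}\,\omega\psi\sqrt u=u(\alpha_b\psi-1)>0. \tag{14}$$

*The matrix.* Choose $\kappa>0$ so that $G-\kappa H$ is positive definite. Take an $(\ell-1)\times\ell$ matrix $Q$ and an $\ell\times\ell$ matrix $P_0$ with
$$Q'Q=\kappa H,\qquad P_0'P_0=G-\kappa H.$$
Since $Hz=0$, (14) says that $P_0z$ and $P_0c$ have positive inner product. The open positive orthant contains pairs of vectors at every angle in $[0,\pi/2)$. After multiplying $P_0$ on the left by an orthogonal matrix, we may therefore assume that $P_0z$ and $P_0c$ have only positive entries.

Let $P$ consist of $J$ stacked copies of $P_0/\sqrt J$. Then $P'P=G-\kappa H$, the vectors $Pz$ and $Pc$ have positive entries, and every entry of $P$ has magnitude at most $J^{-1/2}$. Define
$$A:=\sqrt{1+\epsilon}\begin{pmatrix}I&P\\0&Q\end{pmatrix},\qquad\text{so that}\qquad A'A=(1+\epsilon)\begin{pmatrix}I&P\\P'&G\end{pmatrix}.$$
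Let $T$ index the first $J\ell$ columns and $\Delta$ the next $u$. Let $x$ equal $1$ on $T\cup\Delta$ and $0$ elsewhere, and let $\hat\mu_T=x_T-\rho\mathbf 1$. Then $T_a=T$, $\sigma=\mathbf 1$ and $g=\mathbf 1$.

*Verification.*

- We have $A_{T^c}'M(T)A_{T^c}=(1+\epsilon)\kappa H$. So (12) gives $d_T(u+p)\le d$.
- By (13) and the bound on the entries of $P$, we have $\delta_{u+p}\le\epsilon+2(u+p)J^{-1/2}$. This bound tends to $\epsilon$ as $J\to\infty$.
- We have $w(\emptyset,\Delta,g)=A_{T^c}c/(1+\epsilon)$. So $A_T'w(\emptyset,\Delta,g)=Pc$ has positive entries, and $T_b=\emptyset$ satisfies (4) strictly.
- The vector $h:=(-Pz,z)$ satisfies $Ah=0$ and is negative on $T$. Also $g'h_\Delta+\|h_R\|_1=-u+\zeta\sqrt u+bu<0$.

By the last item, $x+\tau h$ is feasible for (3) and has smaller cost than $x$ for all small $\tau>0$. ∎
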